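\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Match}{\textsc{Match}}

\title{High-dimensional learning of causal networks\\ from the moralized graph alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moralized graph of a directed acyclic graph (DAG) is the undirected graph targeted by inverse covariance estimation. It is normally used to restrict a search, after which directions are decided using faithfulness, non-Gaussianity, or known error variances. We show that for a typical large DAG, the moralized graph already determines the directions. For a random DAG with $p$ nodes, unknown order, and average degree $d\to\infty$, all but a vanishing fraction of the directed edges can be recovered from the moralized graph if and only if $d\le(1+o(1))\sqrt{p\log p/2}$. More precisely, when $d^2/(p\log p)\to\alpha$, the optimal relative error converges to $(1-\frac{1}{2\alpha})_+^2$. Polynomial time suffices for $\alpha\le 1/4$. For $d\le\sqrt p/10$, our algorithms tolerate arbitrary cancellation among edge weights. Hence, for almost every such DAG, \emph{every} linear structural equation model on it reveals almost all directed edges through the support of its inverse covariance matrix. The errors may be Gaussian with arbitrary unknown variances, and neither faithfulness nor bounded treewidth is required.
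\end{abstract}

\section{Introduction}

Undirected graphical models are routinely fitted to data with thousands of variables in genomics, neuroscience, and economics. The scientific questions are usually causal, and an undirected graph does not appear to answer them. When the data come from a directed acyclic graph (DAG), the graph being estimated is the \emph{moralized graph}, formed by joining all pairs of nodes with a common child and erasing directions. If the DAG has average degree $d$, only about one in $d$ of the resulting edges is causal in the sparse case, and no edge is oriented. This paper asks how much causal information survives moralization.

\subsection{The moralized graph as a search space}

\citet{LB14} proved that the inverse covariance matrix of a linear structural equation model (SEM) is supported on the moralized graph, whatever the error distribution. They estimate this graph and then minimize a weighted least squares score over the DAGs inside it. Their second stage needs the error variances to be nearly known, and it is efficient when the treewidth is bounded. They close by asking how to proceed with unknown variances. They also observe that their search ignores the fact that its input is \emph{exactly} the moralized graph, which ought to constrain the DAG considerably.

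Later work removed the treewidth condition but retained a restriction on the variances \citep{GH18,CDW19,GTA22,DKY25}. Other methods require non-Gaussian errors \citep{Shi06,WD20}, or strong faithfulness \citep{KB07}, which excludes a large share of edge weights \citep{Uhl13}. The sparsest permutation method weakens faithfulness at the cost of a search over orders \citep{RU18}. Many algorithms begin with the moralized graph, but they return to the data, or to the numerical entries of the inverse covariance matrix, to orient it \citep{MT99,SAU20,Ng21,Don22,OOP26}. There are good reasons for this. Deciding whether a graph is the moralization of any DAG is NP-complete \citep{VP93}, and every DAG with an edge shares its moralized graph with another DAG (Example~\ref{ExaRoot}).

\subsection{Our contributions}

We show that these obstacles are not typical. We use the standard random DAG model, in which the order is unknown and each forward edge is present independently \citep{BE84,KB07}.

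Our main result, Theorem~\ref{ThmMain}, gives the exact limiting fraction of directed edges that can be recovered from the moralized graph. This fraction is one whenever $d\to\infty$ and $d\le\sqrt{p\log p/2}$, and the constant is sharp. At the threshold, all but a vanishing fraction of pairs of nodes are adjacent in the moralized graph. For $\log p\lesssim d\le\sqrt p/10$, the number of edges we miss is within a factor $O(\log^2p)$ of the error incurred by an oracle that knows the entire Markov equivalence class.

Over most of this range, recovery is achieved by Algorithm~\ref{AlgPeel}. It repeatedly selects the node with the fewest unexplained edges and lets those edges vote on its parents.

\begin{algorithm}[h]
\caption{Peeling an undirected graph into a directed graph}
\label{AlgPeel}
\begin{algorithmic}[1]
\State \textbf{Input:} undirected graph $H$, integer $N$, voting rule (majority or unanimous)
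\While{more than $N$ nodes remain}
\State For each remaining $v$, let $U(v)$ be the set of neighbors $w$ of $v$ in $H$ such that no recorded set contains both $v$ and $w$
\State Choose a remaining node $v$ that minimizes $|U(v)|$
\State Let $\widehat F_v$ be the set of nodes that are equal or adjacent in $H$ to more than half of $U(v)$ (majority rule), or to all of $U(v)$ (unanimous rule)
\State Record $\widehat F_v$, draw edges from $\widehat F_v\setminus\{v\}$ to $v$, and mark $v$ as removed
\EndWhile
\State \textbf{Output:} the directed graph $\Ghat$ formed by the drawn edges
\end{algorithmic}
\end{algorithm}

Under the majority rule, the algorithm does not need the moral edges at which coefficients could cancel, and it tolerates adversarial errors in $H$. This yields a guarantee for linear SEMs that holds simultaneously for all edge weights and all error variances (Corollary~\ref{CorSEM}). For random DAGs, it settles both of the questions of \citet{LB14} mentioned above.

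Two ingredients have clear precedents. Assigning equations to variables by a matching is the causal ordering method of \citet{Sim53}. Recovering overlapping cliques from their union has been studied for random intersection graphs \citep{BT06,NRS12,GRS25} and for projections of random hypergraphs \citep{BGP24}. Those models have no order and no directions. To our knowledge, no earlier result recovers the edge directions of a random DAG from its moralized graph.

Section~\ref{SecBackground} fixes notation. Section~\ref{SecMatch} explains how cliques determine directions in an arbitrary DAG, and Section~\ref{SecThreshold} establishes the threshold. Section~\ref{SecStat} treats estimation from data, and Section~\ref{SecComp} treats computation in the dense regime. The Appendix contains the supporting proofs.

\section{Background}
\label{SecBackground}

\subsection{DAGs and moralization}

Let $G$ be a DAG on a set $V$ of $p$ nodes. The \emph{family} of a node $c$ is $F_c:=\{c\}\cup\Pa(c)$, and $c$ is its \emph{head}. Distinct nodes have distinct families. A \emph{root} is a node without parents. For each node $u$, let
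\[
R_u:=\{c: u\in F_c\}
\]
be the set consisting of $u$ and its children. Distinct nodes $u$ and $w$ are adjacent in the moralized graph $\M$ when they share a family, that is, when $R_u\cap R_w\ne\emptyset$. We write $\M_1\subseteq\M$ for the graph of pairs that share \emph{exactly one} family. Unless stated otherwise, adjacency refers to $\M$.

\subsection{Linear structural equation models}

A linear SEM on $G$ is a random vector satisfying $X=B^TX+\epsilon$, where $B_{uc}\neq0$ exactly when $u\to c$ is an edge. The errors are independent and centered, with variances $\sigma_c^2\in(0,\infty)$. The $c$th column $a_c$ of $I-B$ has support $F_c$, and the inverse of $\Sigma:=\operatorname{cov}(X)$ is
\begin{equation}
\label{EqnTheta}
\Theta=\sum_{c}\sigma_c^{-2}a_ca_c^T.
\end{equation}
Thus $\Theta_{uw}=0$ for nonadjacent $u\neq w$, as shown by \citet{LB14}. For a pair in $\M_1$, the sum has exactly one nonzero term. The graph $H$ of nonzero off-diagonal entries of $\Theta$ therefore always satisfies
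\begin{equation}
\label{EqnSandwich}
\M_1\subseteq H\subseteq\M .
\end{equation}
For generic weights, $H=\M$.

\subsection{Random DAGs}

Order the nodes uniformly at random, and include each forward edge independently with probability $q\le1/2$. Put $d:=pq$. An estimator may use $q$, but it does not see the order. It returns a directed graph $\Ghat$. The optimal relative error is
\[
\mathcal R^*:=\inf_{\Ghat=\Ghat(\M)}\frac{\E\,|E(\Ghat)\,\triangle\,E(G)|}{q\binom p2},
\]
where $E(\cdot)$ is the set of directed edges. The empty graph has relative error one. We may replace any output with more than $pd$ edges by the empty graph. When $d\to\infty$, this makes the normalized loss uniformly integrable, so upper bounds need only be proved in probability.

In proofs, we name the nodes $1,\dots,p$ by their positions in the order and write $(i,j]$ for intervals of nodes. Our upper bounds hold however ties are broken. The quantity
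\[
\delta_j:=\exp\{-q^2(p-j)\}
\]
approximates the probability that two nodes have no common child after position $j$. We write ``w.h.p.'' for ``with probability tending to one as $p\to\infty$.''

\section{From cliques to directions}
\label{SecMatch}

The results of this section hold for every DAG. We begin with the basic ambiguity.

\begin{example}
\label{ExaRoot}
Let $r$ be a root, and let $c$ be its earliest child in a topological order. Make $c$ a root, and give $r$ the parent set $F_c\setminus\{r\}$. The other children of $r$ come after $c$, so no cycle is created. The moralized graph is unchanged.
\end{example}

Each family is a clique of $\M$, and the clique alone does not reveal its head. However, each node is the head of exactly one family, and this global constraint is strong.

Given a collection $\C$ of subsets of $V$, let $\deg_\C(v)$ be the number of sets containing $v$. The procedure $\Match(\C)$ matches nodes to sets that contain them. It scans the nodes in increasing order of $\deg_\C$, and adds each node to the matching if an augmenting path exists. If $v$ is finally matched to $K$, it outputs the parent set $K\setminus\{v\}$. Unmatched nodes receive no parents. Augmentation never unmatches a node, so for every $\nu$ the procedure matches as many nodes as possible from
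\[
D_\nu:=\{v:\deg_\C(v)\le\nu\}.
\]
Call $v$ \emph{misassigned} if it is not matched to $F_v$. Call a set in $\C$ \emph{spurious} if it is not a family.

\begin{lemma}
\label{LemMatch}
Let $J\subseteq V$ be closed under taking children, and let $\nu\in[0,\infty]$. The misassigned nodes of $J$ can be covered by at most
\[
\tau:=|\{v\in D_\nu:F_v\notin\C\}|+|J\setminus D_\nu|+|\{K\in\C:K\text{ is spurious}\}|
\]
directed paths of $G$.
\end{lemma}

\begin{proof}
Suppose a misassigned node $v\in J$ is matched to a family $F_c$. Then $c$ is a child of $v$, so $c\in J$. Also, $c$ is misassigned, because its family is taken. The map $v\mapsto c$ is injective and $G$ is acyclic. Hence the misassigned nodes of $J$ split into directed paths, each ending at a node that is unmatched or matched to a spurious set.

The map $v\mapsto F_v$, restricted to the nodes with $F_v\in\C$, is a matching. So the first term of $\tau$ bounds the number of unmatched nodes in $D_\nu$. The other two terms bound the number of remaining endpoints.
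\end{proof}

In the absence of short cycles, families are easy to find. Call $v$ \emph{clean} if no cycle of length at most six in the skeleton of $G$ passes through $v$ or through a neighbor of $v$ in $\M$. Let $N_H[v]$ denote the closed neighborhood of $v$ in $H$.

\begin{lemma}
\label{LemClean}
Let $H$ satisfy~\eqref{EqnSandwich} and let $v$ be clean. Then $N_H[v]=N_\M[v]$. For each neighbor $w$ of $v$, the set $N_H[v]\cap N_H[w]$ is the unique family containing $v$ and $w$.
\end{lemma}

\begin{proof}
Consider the bipartite incidence graph between nodes and families. An incidence $u\in F_c$ with $u\ne c$ is an edge of the skeleton, and distinct incidences give distinct edges. A cycle of length at most six through a node $u$ in the incidence graph therefore gives a nonempty closed trail through $u$ in the skeleton, with at most six edges. This trail contains a cycle through $u$.

It follows that two nodes of $N_\M[v]$ share at most one family, so $H$ and $\M$ agree on $N_\M[v]$. It also follows that the three pairs of a triangle through $v$ cannot lie in three distinct families. Hence every triangle containing $v$ and $w$ lies in their common family.
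\end{proof}

\begin{corollary}
\label{CorGirth}
Suppose the skeleton of $G$ has no cycle of length at most six. If $G$ has $r$ roots and its longest directed path has $h$ nodes, then all but at most $rh$ parent sets can be recovered from any $H$ satisfying~\eqref{EqnSandwich}. If the roots are known, $G$ can be recovered exactly.
\end{corollary}

\begin{proof}
Lemma~\ref{LemClean} provides the families of all non-roots. Apply Lemma~\ref{LemMatch} with $J=V$ and $\nu=\infty$, so that $\tau=r$. Adding the singletons of known roots to $\C$ gives $\tau=0$.
\end{proof}

Corollary~\ref{CorGirth} is not enough for random DAGs. They have about $p/d$ unknown roots and paths with length of order at least $d$, so the bound $rh$ is vacuous. They also have many short cycles when $d$ is large.

\section{The threshold for random DAGs}
\label{SecThreshold}

We now state our main result.

\begin{theorem}
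\label{ThmMain}
Suppose $d\to\infty$ and $d^2/(p\log p)\to\alpha\in[0,\infty]$. Then
\[
\mathcal R^*\longrightarrow
\begin{cases}
0, & \alpha\le 1/2,\\[2pt]
\left(1-\dfrac1{2\alpha}\right)^2, & \alpha>1/2,
\end{cases}
\]
where the limit is one if $\alpha=\infty$.
\end{theorem}

\begin{remark}
For $1/2<\alpha<\infty$, the proof locates a sharp boundary in the causal order. Up to an arbitrarily small fraction of the nodes, the last $p/(2\alpha)$ nodes have their parent sets recovered exactly. For the earlier nodes, no estimator does appreciably better than reporting no parents, even if it is told the order.
\end{remark}

\subsection{Comparison with the Markov equivalence class}

The moralized graph is a function of the Markov equivalence class, which is all that conditional independence tests can identify. Even this larger object leaves some edges unoriented.

\begin{proposition}
\label{PropMEC}
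If $d\ge1$, every estimator based on the Markov equivalence class of $G$ satisfies $\E|E(\Ghat)\triangle E(G)|\ge p/(512d)$.
\end{proposition}

\begin{proof}
Let $k=\lfloor1/q\rfloor\ge2$, and fix positions $u<c\le k$. Consider the event that $u$ is a root, $\Pa(c)=\{u\}$, and $u$ has no child before $c$. Its probability is at least $q(1-q)^{2k}\ge q/16$.

On this event, exchange the positions of the two nodes and reverse the edge between them. This operation is a probability-preserving involution of the event, and it preserves the skeleton and the $v$-structures. The estimator therefore errs on this pair with conditional probability at least $1/2$. Summing over pairs gives $\binom k2q/32\ge1/(512q)$.
\end{proof}

In particular, $\mathcal R^*$ stays bounded away from zero when $d\ge1$ is bounded. Theorem~\ref{ThmRobust} below attains $O(p\log^2p/d)$ errors from the moralized graph alone.

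\subsection{Proof of Theorem~\ref{ThmMain}: lower bound}

Fix positions $u<c$. Reveal the order and all edge indicators other than that of $u\to c$. Call the pair \emph{invisible} if $\M$ is the same with and without this edge. Invisibility is determined by the revealed information. For an invisible pair, the edge still has conditional probability $q$ after $\M$ is observed, so any estimator errs on it with probability at least $q$.

If the pair is visible, some $w\in F_c\setminus\{u\}$ has no common child with $u$ in $(c,p]$. This has probability at most
\[
(1+d)(1-q^2)^{p-c}\le(1+d)\delta_c .
\]
Fix $\eta>0$ and suppose $c\le(1-\frac1{2\alpha}-\eta)p$. If $1/2<\alpha<\infty$, then $d=p^{1/2+o(1)}$ and $\delta_c\le p^{-1/2-\alpha\eta+o(1)}$. If $\alpha=\infty$, then $\delta_c\le p^{-2}$ for large $p$. In both cases the pair is invisible with probability $1-o(1)$, uniformly. Summing over such pairs and letting $\eta\to0$ proves the lower bound.

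\subsection{Proof of Theorem~\ref{ThmMain}: upper bound}
\label{SecUpper}

For $\alpha=0$, the result follows from Theorems~\ref{ThmRobust} and~\ref{ThmDense}, applied along subsequences. Their proofs do not use this subsection. Assume $0<\alpha<\infty$, fix a small $\eta>0$, and define
\[
t:=\Big(1-\frac1{2\alpha}\Big)_++\eta,\qquad 3\gamma:=\frac12-\alpha(1-t)\in\Big(0,\frac12\Big),\qquad \delta:=\delta_{tp}.
\]
Let $s$ be an even integer nearest to $p^{1/2-2\gamma}$. Since $d=p^{1/2+o(1)}$ and $\delta=p^{-1/2+3\gamma+o(1)}$, we have
\begin{equation}
\label{EqnScales}
s\delta=p^{\gamma+o(1)},\qquad qs=p^{-2\gamma+o(1)},\qquad d\delta=p^{3\gamma+o(1)},\qquad s=o(d).
\end{equation}
Write $p_k:=\lfloor(t+k\eta)p\rfloor$. We use three lemmas, proved in Appendix~\ref{AppThreshold}. The first shows that the smallest-last ordering of \citet{MB83} locates the late nodes.

\begin{lemma}
\label{LemOrder}
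Repeatedly delete a node of minimum current degree from $\M$, until $p_1$ nodes remain. W.h.p., the set $L$ of deleted nodes satisfies $(p_2,p]\subseteq L\subseteq(p_0,p]$.
\end{lemma}

The second shows that large cliques of late nodes do not arise by accident. It is an analogue, for nearly complete graphs, of the single-label clique theorem of \citet{NRS12}.

\begin{lemma}
\label{LemClique}
W.h.p., for every clique $K\subseteq(p_0,p]$ with $|K|\ge s$, some family $F$ satisfies $|K\setminus F|<s/2$.
\end{lemma}

The third shows that inserting outsiders into a family forces out more nodes than it adds.

\begin{lemma}
\label{LemExpand}
W.h.p., the following holds for every $c>p_3$ and every nonempty $X\subseteq V\setminus F_c$ with $|X|\le s$. More than $|X|$ nodes of $F_c\cap(p_2,p_3]$ have a non-neighbor in $X$.
\end{lemma}

We work on these three events. By Lemma~\ref{LemTypical}(a) in Appendix~\ref{AppTypical}, we may also assume that the intersection of every $F_c$ and every $R_u$ with every interval has size within $o(d)$ of its mean.

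Call a clique $K\subseteq L$ \emph{stable} if $|K|\ge8\eta d$ and, for every nonempty $X\subseteq L\setminus K$ with $|X|\le s$, more than $|X|$ nodes of $K$ have a non-neighbor in $X$. This property can be checked from $\M$. If $c>p_{11}$, then $|F_c\cap L|\ge9\eta d-o(d)$, so $F_c\cap L$ is stable by Lemma~\ref{LemExpand}.

Conversely, let $K$ be stable. By Lemma~\ref{LemClique}, there is a node $c$ such that $X:=K\setminus F_c$ has fewer than $s/2$ elements. Then $|F_c\cap(p_0,p]|\ge7\eta d$, so $c>p_6$. Put $Y:=(F_c\cap L)\setminus K$, and suppose $K\ne F_c\cap L$. If $X$ is empty, then $|Y|>|X|$ trivially. If $X$ is nonempty, the nodes supplied by Lemma~\ref{LemExpand} cannot lie in the clique $K$, so again $|Y|>|X|$. Choose $Y'\subseteq Y$ with $|Y'|=|X|+1\le s$. A node of $K$ with a non-neighbor in $Y'$ must lie in $X$, which contradicts stability. Hence $K=F_c\cap L$.

For each stable clique $K$, form the set of nodes that are equal or adjacent to every member of $K$. Let $\C$ be the collection of these sets. Lemma~\ref{LemExpand} with $|X|=1$ shows that the set formed from $F_c\cap L$ is exactly $F_c$. Thus
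\[
\{F_c:c>p_{11}\}\subseteq\C\subseteq\{F_c:c>p_6\}.
\]

Our estimator is $\Match(\C)$. Let $\nu=(1-t-12\eta)d$ and $J=(p_{13},p]$. Every $v\le p_{11}$ has $\deg_\C(v)\ge|R_v\cap(p_{11},p]|>\nu$, and every $v\in J$ has $\deg_\C(v)\le|R_v|\le\nu$. So $\tau=0$ in Lemma~\ref{LemMatch}, and all parent sets in $J$ are correct. At most $7\eta p+1$ other sets are matched, each of size at most $2d$. Therefore
\[
\limsup\mathcal R^*\le(t+13\eta)^2+28\eta .
\]
Letting $\eta\to0$ completes the proof. \qed

\section{Consequences for statistical estimation}
\label{SecStat}

An estimated graph differs from $\M$ for two reasons: coefficients may cancel, and the sample is finite. We now allow for both.

\subsection{Imperfect graphs}

Say that $H$ is \emph{$m$-accurate} if it differs, in at most $m$ edges at each node, from some graph satisfying~\eqref{EqnSandwich}. The following theorem is proved in Appendix~\ref{AppAlg}.

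\begin{theorem}
\label{ThmRobust}
There are universal constants $C,C'$ such that w.h.p.\ the random DAG has the following properties.
\begin{enumerate}
\item[(a)] Suppose $C\log p\le d\le\sqrt p/10$. For every $m\ge0$ and every $m$-accurate $H$, Algorithm~\ref{AlgPeel} with the majority rule and $N=\lceil C(m+\log p)/q\rceil$ returns the exact parent set of every node it removes. It reports no false edges, and it misses at most
\[
C'(m+\log p)^2\,p/d
\]
true edges.
\item[(b)] Suppose $d\to\infty$ and $d\le\log^2p$. For $H$ satisfying~\eqref{EqnSandwich}, let $\C$ consist of the sets $N_H[u]\cap N_H[w]$, where $uw$ ranges over the edges of $H$. Then $\Match(\C)$ makes $o(pd)$ edge errors, uniformly over $H$.
\end{enumerate}
\end{theorem}

The graph $H$ may be chosen by an adversary who knows $G$. Since $G$ has about $pd/2$ edges, the relative error in part~(a) is $O((m+\log p)^2/d^2)$.

\subsection{Linear SEMs with unknown error variances}

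For a linear SEM on $G$, let $\beta$ be the smallest absolute edge weight, and define
\[
\theta:=\frac{\min\{\beta,\beta^2\}}{\max_c\sigma_c^2},\qquad \kappa:=\max_k\sum_j|\Theta_{jk}|.
\]

\begin{corollary}
\label{CorSEM}
Suppose $d\to\infty$ and $d\le\sqrt p/10$. W.h.p., the following statements hold for every linear SEM on $G$.
\begin{enumerate}
\item[(a)] From the support of $\Theta$, a polynomial-time algorithm recovers $G$ with $o(pd)$ edge errors. If $d\ge C\log p$, the number of errors is $O(p\log^2p/d)$.
\item[(b)] Suppose each $X_j$ is sub-Gaussian with parameter $\sigma^2$. Given
\[
n\ge C''\max\{1,\sigma^4\kappa^4/\theta^2\}\log p
\]
i.i.d.\ observations, where $C''$ is universal, a polynomial-time algorithm tuned with $\theta$ and $\kappa$ achieves the same bounds with probability at least $1-1/p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from~\eqref{EqnSandwich} and Theorem~\ref{ThmRobust}, using whichever of its two algorithms has the smaller bound.

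For part (b), we use the constrained $\ell_1$ estimator of \citet{CLL11}. Let $\lambda=\theta/(5\kappa)$ and let $\widehat\Sigma$ be the sample second moment matrix. Bernstein's inequality and a union bound give $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda/\kappa$ with the stated probability. Let $z_k$ minimize $\|z\|_1$ subject to $\|\widehat\Sigma z-e_k\|_\infty\le\lambda$. The vector $\Theta e_k$ is feasible, so $\|z_k\|_1\le\kappa$. Hence
\[
\|z_k-\Theta e_k\|_\infty=\big\|\Theta\{(\Sigma-\widehat\Sigma)z_k+(\widehat\Sigma z_k-e_k)\}\big\|_\infty\le2\kappa\lambda<\theta/2 .
\]
By~\eqref{EqnTheta}, the entries of $\Theta$ on $\M_1$ have magnitude at least $\theta$. Thresholding at $\theta/2$ therefore gives a graph satisfying~\eqref{EqnSandwich}.
\end{proof}

\begin{remark}
The weights and variances are chosen after the graph, and may be designed to violate faithfulness. The corollary does not even assume that the support of $\Theta$ equals $\M$. The only signal condition concerns the true edge weights. Moreover, the data enter only through an entrywise bound on $\widehat\Sigma-\Sigma$. The corrected covariance matrices of \citet{LW12} may therefore be substituted when observations are noisy or missing.
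\end{remark}

\subsection{Nonlinear models}

Theorem~\ref{ThmRobust} does not involve linearity. Suppose $X$ has density $f=\prod_cf_c(x_c\mid x_{\Pa(c)})$ on $\mathbb R^p$, with positive and twice continuously differentiable factors. Then $X_u$ and $X_w$ are independent given the other variables exactly when
\[
\partial_u\partial_w\log f=\sum_{c\in R_u\cap R_w}\partial_u\partial_w\log f_c
\]
vanishes identically. Suppose no factor $\log f_c$ has an identically zero mixed derivative in two of its arguments. Then the conditional independence graph satisfies~\eqref{EqnSandwich}, and Theorem~\ref{ThmRobust} applies. This condition concerns one mechanism at a time. It does not exclude cancellation between mechanisms.

\section{Computational considerations}
\label{SecComp}

Algorithm~\ref{AlgPeel} has at most $p$ rounds, each costing $O(p^2)$ operations. Its running time does not depend on treewidth. This matters because the skeleton of a random DAG with $d\to\infty$ has treewidth linear in $p$ \citep{LLO12}.

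The estimator of Section~\ref{SecUpper} searches exhaustively over cliques. Peeling with the unanimous rule avoids this search, and continues to work after $\M$ has become nearly complete.

\begin{theorem}
\label{ThmDense}
Suppose $d\ge\sqrt p/10$ and $d^2/(p\log p)\to\alpha<\infty$. Fix $t\in(0,1)$ with $\alpha(1-t)<1/4$. Run Algorithm~\ref{AlgPeel} on $\M$ with the unanimous rule and $N=\lceil tp\rceil$. W.h.p., it reports no false edges, and it recovers the parent sets of the last $(1-t-o(1))p$ nodes exactly.
\end{theorem}

The proof is in Appendix~\ref{AppPeel}. The relative error is at most $t^2+o(1)$. Thus it can be made arbitrarily small in polynomial time when $\alpha\le1/4$, and arbitrarily close to $(1-\frac1{4\alpha})^2$ when $\alpha>1/4$.

The two constants have different origins. Identifying the family of $c$ requires an outsider to have a non-neighbor in it, which needs $d\delta_c\gg1$. Peeling requires this non-neighbor to be joined to $c$ by an unexplained edge, which costs a second factor of $\delta_c$.

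\section{Discussion}

We have determined the fraction of a random DAG that survives moralization. Below a sharp density threshold, almost every directed edge survives. For such networks, causal structure learning reduces to undirected structure learning, and the directions come from the combinatorics of the graph. This may also be useful in causal representation learning, where the moralized graph of the latent variables is sometimes the object that can be identified \citep{Zha24}.

Our results exchange assumptions on the parameters for an assumption on the graph. They say nothing about, for example, the complete DAG. Lemma~\ref{LemMatch} holds for every DAG, but we prove the threshold only for homogeneous random DAGs. We have not treated hubs or hidden variables.

The main question left open is computational. For $1/4<\alpha\le1/2$, almost exact recovery is possible, but we have neither a polynomial-time algorithm nor a hardness result.

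\appendix

\section{Properties of random DAGs}
\label{AppTypical}

The sets $R_1,\dots,R_p$ are independent. For $u\in F_c$ and $0\le j<c$, define
\[
S_j(u,c):=\big\{w\in F_c\setminus\{u\}:R_u\cap R_w\cap(j,p]=\{c\}\big\}.
\]
Thus $S_0(u,c)\subseteq S_j(u,c)$, and $S_0(u,c)$ is the set of $\M_1$-neighbors of $u$ in $F_c$. Write $S(c):=S_0(c,c)$.

\begin{lemma}
\label{LemTypical}
Let $C_1$ be a sufficiently large universal constant, and let $g:=\lceil C_1\log p/q\rceil$. Suppose $d\ge C_1\log p$ and $pq^2=O(\log p)$. W.h.p., the following hold for all indices.
\begin{enumerate}
\item[(a)] The numbers $|R_u\cap(j,p]|$ and $|F_c\cap(j,p]|$ are within $5\sqrt{d\log p}$ of $q(p-\max\{u,j\})$ and $q(c-j)_+$, respectively. Also $|F_c|\le1.1\max\{qc,C_1\log p\}$. In particular, $|R_u|,|F_c|\le2d$, and uniformly,
\begin{equation}
\label{EqnMiss}
(1-q)^{|R_u\cap(j,p]|}=(1+o(1))\,\delta_{\max\{u,j\}}.
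\end{equation}
\item[(b)] If $u\le j\le p-g$, then $u$ has at least two children in $(j,j+g]$. Every node $c\ge u+g$ is a descendant of $u$.
\item[(c)] If $qc\delta_j\ge C_1\log p$, then $|S_j(u,c)|\ge0.9qc\delta_j$. If $qc\delta_c\ge C_1\log p$, then $|S(c)|\le1.1qc\delta_c$.
\item[(d)] If $d\le\sqrt p/10$ and $qc\ge C_1\log p$, every $x\notin F_c$ has at most $0.1qc$ neighbors in $F_c$.
\end{enumerate}
\end{lemma}

Here and below, whenever we condition on some of the sets $R_u$, we restrict to values that obey the bounds in (a). The other sets remain independent with their original laws.

\begin{proof}
(a) The bounds follow from Bernstein's inequality and a union bound. Equation~\eqref{EqnMiss} follows because $q\sqrt{d\log p}\to0$ and $q^2d\to0$.

(b) The first assertion is a Chernoff bound. For the second, scan the nodes after $u$. While $k$ descendants have been found, counting $u$ itself, the next node is a descendant with probability $1-(1-q)^k\ge r_k:=\min\{qk,1\}/2$. The distance $T$ needed to find $k_0:=\lceil4\log p/q\rceil$ descendants is dominated by a sum of independent geometric variables with parameters $r_k$, $k<k_0$. We have $\sum_{k<k_0}1/r_k=O(\log p/q)$.

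For $0\le z\le r/2$, a geometric variable with parameter $r$ has moment generating function at most $r/(r-z)\le e^{2z/r}$. Taking $z=q/4$ gives
\[
\Prob(T\ge g)\le\exp\{O(\log p)-qg/4\}\le p^{-4}.
\]
When $T<g$, a node $c\ge u+g$ has none of these $k_0$ nodes as a parent with probability $(1-q)^{k_0}\le p^{-4}$. A union bound over $u$ and $c$ finishes the argument.

(c) Condition on $R_u$, with $c\in R_u$. Since $c\ge1/q$, part (a) gives $|R_u\cap[1,c]|=o(c)$. For nodes $w<c$ outside $R_u$, the events $\{w\in S_j(u,c)\}$ are independent. Each has probability at least
\[
q(1-q)^{|R_u\cap(j,p]|}\ge(1-o(1))q\delta_j .
\]
When $u=c$, each event $\{w\in S(c)\}$ has probability $q(1-q)^{|R_c|-1}=(1+o(1))q\delta_c$. Apply Chernoff bounds and a union bound.

(d) Condition on $R_x$, with $c\notin R_x$. A node $w<c$ outside $R_x$ lies in $F_c$ and is adjacent to $x$ with probability at most $q\cdot q|R_x|\le0.02q$. Each of the $o(c)$ nodes $w<c$ in $R_x\setminus\{x\}$ lies in $F_c$ with probability $q$. These events are independent, and $c$ itself contributes at most one neighbor. Apply a Chernoff bound and a union bound.
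\end{proof}

\section{Proofs for the polynomial-time algorithms}
\label{AppAlg}

\subsection{Proofs of Theorems~\ref{ThmRobust}(a) and~\ref{ThmDense}}
\label{AppPeel}

We work on the event of Lemma~\ref{LemTypical}, and prove the following invariant by induction:
\begin{center}
\emph{Every removed node has its true family recorded, and all its children are removed.}
\end{center}
Suppose the invariant holds at the start of a round, and let $i>N$ be the latest remaining node. By Lemma~\ref{LemTypical}(b), every removed node exceeds $i-g$, since otherwise $i$ would be its descendant.

Call a remaining node \emph{eligible} if it lies in $(i-2g,i]$ and has no remaining child. The node $i$ is eligible. Every ineligible remaining node $u$ belongs to two families whose heads $c,c'$ remain and lie in $(i-2g,i]$. Indeed, if $u\le i-2g$, take two children in $(i-2g,i-g]$. Otherwise, take $u$ and a remaining child. The sets
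\begin{equation}
\label{EqnTwoSets}
S_{i-2g}(u,c)\quad\text{and}\quad S_{i-2g}(u,c')
\end{equation}
are disjoint, and no recorded family contains both $u$ and one of their members.

It suffices to show that the chosen node $v$ is eligible and that $\widehat F_v=F_v$. The invariant then persists. At termination, the nodes $1,\dots,i-g$ all remain, so $i\le N+g$. Thus every missed edge points into $[1,N+g]$.

\paragraph{Majority rule.}
Take $C$ large enough that $N\ge20g$ and $qN\ge200m$. For $c\in(i-2g,i]$, we then have $c\ge0.9i$ and $m\le0.01qc$. Since $\delta_0\ge0.99$, Lemma~\ref{LemTypical} gives
\[
|F_c|\le1.1qc,\qquad |S_0(x,c)|\ge0.89qc\quad\text{for all }x\in F_c .
\]
If $v$ is eligible, then $U(v)$ contains all but $m$ nodes of $S(v)$, and at most $m$ nodes outside $F_v$. Hence $0.88qv\le|U(v)|\le1.11qv$. If $u$ is ineligible, the $\M_1$-neighbors of $u$ in the two sets~\eqref{EqnTwoSets} give
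\[
|U(u)|\ge2\cdot0.89\cdot0.9\,qi-m>1.11qi\ge|U(i)| .
\]
So the chosen node $v$ is eligible.

A node $x\in F_v$ fails to be equal or adjacent in $H$ to at most $|F_v\setminus S_0(x,v)|+2m\le0.23qv$ members of $U(v)$. By Lemma~\ref{LemTypical}(d), a node $x\notin F_v$ is equal or adjacent in $H$ to at most $0.1qv+2m\le0.12qv$ members. Both numbers are less than $|U(v)|/2$, so $\widehat F_v=F_v$.

By Lemma~\ref{LemTypical}(a), the number of edges pointing into $[1,N+g]$ is $O(qN^2)$. This also covers the case $N\ge p$, in which no node is removed. Theorem~\ref{ThmRobust}(a) follows.

\paragraph{Unanimous rule.}
Now $H=\M$, so $U(v)=S(v)$ for every eligible $v$. Choose $t_0\in(0,t)$ with $\alpha(1-t_0)<1/4$. Since $d=p^{1/2+o(1)}$, there is a constant $a>0$ such that $d\delta_{t_0p}^2\ge p^a$ for large $p$. Also $g=o(p)$ and $q^2g\to0$. For ineligible $u$, the sets~\eqref{EqnTwoSets} and Lemma~\ref{LemTypical}(c) give
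\[
|U(u)|\ge1.8\,q(i-2g)\delta_{i-2g}=(1.8-o(1))\,qi\delta_i>|U(i)| .
\]
So the chosen node $v$ is eligible. Since $F_v$ is a clique containing $U(v)$, we have $F_v\subseteq\widehat F_v$.

For the reverse inclusion, we show that w.h.p., for all $c\ge(t+t_0)p/2$, every $x\notin F_c$ has a non-neighbor in $S(c)$. Condition on $R_c$ and $R_x$, with $c\notin R_x$. For $w\in(t_0p,c)\setminus R_x$, consider the event
\[
R_w\cap(R_c\cup R_x)=\{c\}.
\]
On this event, $w\in S(c)$ and $w$ is not adjacent to $x$. These events are independent, and by~\eqref{EqnMiss} each has probability at least $(1-o(1))q\delta_{t_0p}^2$. There are $\Omega(p)$ choices of $w$, so all the events fail with probability $\exp\{-\Omega(p^a)\}$. A union bound over $c$ and $x$ proves Theorem~\ref{ThmDense}. \qed

\subsection{Proof of Theorem~\ref{ThmRobust}(b)}

The expected number of skeleton cycles of length at most six is $O(d^6)$. W.h.p., the maximum skeleton degree is at most $\log^3p$. Hence w.h.p.\ only $(\log p)^{O(1)}$ nodes are not clean.

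By Lemma~\ref{LemClean}, a spurious set in $\C$ must come from an edge with neither endpoint clean. So the spurious sets have total size $(\log p)^{O(1)}$. A clean node $v$ that lies in no spurious set satisfies
\[
|R_v|-1\le\deg_\C(v)\le|R_v|,
\]
and $F_v\in\C$ unless $v$ is a root. These bounds are uniform over $H$.

Put $\varepsilon=d^{-1/4}$, $\nu=(1-\varepsilon)d$, and $J=(2\varepsilon p,p]$. For a universal $a>0$ and large $d$, each of the following events has probability at most $e^{-a\sqrt d}$:
\begin{itemize}
\item a given $v\in J$ has $|R_v|>\nu$;
\item a given $v\le\varepsilon p/2$ has $|R_v|-1\le\nu$;
\item a given $v>\varepsilon p/2$ is a root.
\end{itemize}
The first two are Chernoff bounds, and the third has probability $(1-q)^{v-1}$. By Markov's inequality, the quantity in Lemma~\ref{LemMatch} satisfies w.h.p.
\[
\tau\le pe^{-a\sqrt d/2}+(\log p)^{O(1)}=o(p/d).
\]

Let $\ell=\lceil6d\rceil$. A given node starts a directed path with $\ell$ edges with probability at most $\binom p\ell q^\ell\le2^{-\ell}$. So w.h.p.\ only $o(p)$ nodes do so. Each of the $\tau$ paths in Lemma~\ref{LemMatch} contains at most $\ell$ other nodes. The number of misassigned nodes is therefore at most $2\varepsilon p+\ell\tau+o(p)=o(p)$.

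Every edge error involves the family of a misassigned node, or a set matched to such a node. Apart from the spurious sets, these are $o(p)$ families, each counted at most twice. Since $\E\sum_c|F_c|^2=O(pd^2)$, the Cauchy--Schwarz and Markov inequalities bound their total size by $o(pd)$ w.h.p. \qed

\section{Proofs for the threshold}
\label{AppThreshold}

We use the notation of Section~\ref{SecUpper}. Since $pq^2=O(\log p)$, a Chernoff bound shows that w.h.p.
\begin{equation}
\label{EqnOverlap}
|R_u\cap R_w|\le\log^2p\quad\text{and}\quad|F_u\cap F_w|\le\log^2p\qquad\text{for all }u\ne w .
\end{equation}

\subsection{Proof of Lemma~\ref{LemOrder}}

Let $b=\lceil q^{-2}\rceil$, which is $o(p)$ because $\alpha>0$. Given $R_u$, the nodes $w\notin R_u$ are nonadjacent to $u$ independently. By~\eqref{EqnMiss}, the probabilities are $(1+o(1))\delta_{\max\{u,w\}}$. For $i\ge p_1$ we have $i\delta_i\ge p^{1/2}$ for large $p$. Chernoff bounds therefore show that w.h.p., for all $i\ge p_1$:
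\begin{itemize}
\item the node $i$ has at least $(1-o(1))i\delta_i$ non-neighbors in $[1,i-b]$;
\item every $u\le i-b$ has at most $(1+o(1))(i\delta_{i-b}+b\delta_i)\le(e^{-1}+o(1))i\delta_i$ non-neighbors in $[1,i]$.
\end{itemize}

Let $i$ denote the latest undeleted node. We claim that every deleted node exceeds $i-b$. If this holds before a step, the two bounds show that $i$ has smaller current degree than every $u\le i-b$. So the next deleted node also exceeds $i-b$. Since $i$ never increases, the claim persists. At termination it gives $p_1\le i\le p_1+b$. Hence $(p_1+b,p]\subseteq L\subseteq(p_1-b,p]$. \qed

\subsection{Proof of Lemma~\ref{LemClique}}

Call a set $K\subseteq(p_0,p]$ \emph{scattered} if $|K|=s$ and $|K\cap F_c|\le2s/3$ for every $c$. We first show that w.h.p.\ no scattered set is a clique.

Fix a set $K\subseteq(p_0,p]$ of size $s$, and let $h_c=|K\cap\Pa(c)|$. These variables are independent, they vanish for $c\le p_0$, and $\Prob(h_c=h)\le(qs)^h/h!$. Define
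\[
Z:=\sum_ch_c^2\,\mathbf 1\{3\le h_c\le s/\log p\},\qquad z:=(\log p)^{3/2}/s .
\]
For $h\le s/\log p$, we have $zh^2\le h\sqrt{\log p}$. Using $e^x-1\le xe^x$, we obtain
\[
\log\E e^{zZ}\le p\sum_{h\ge3}zh^2\,\frac{\big(qs\,e^{\sqrt{\log p}}\big)^h}{h!}
=O\Big(zs^2\cdot pq^2\cdot qs\,e^{3\sqrt{\log p}}\Big)=o(zs^2),
\]
by~\eqref{EqnScales}. For large $p$, it follows that
\begin{equation}
\label{EqnMedium}
\Prob(Z\ge s^2/100)\le\exp\{-s(\log p)^{3/2}/200\}.
\end{equation}

Call $c$ \emph{exposed} if $c\in K$ or $h_c\ge3$. Reveal the set of exposed nodes, and reveal $K\cap F_c$ for each of them. Let $\mathcal A$ be the event that at least $s^2/7$ pairs of $K$ lie in no exposed family. This event is determined by the revealed information.

We claim that $\mathcal A$ occurs if $K$ is scattered, $Z<s^2/100$, and~\eqref{EqnOverlap} holds. A family covers at most $\binom{h_c+1}2$ pairs of $K$. We count the covered pairs in three groups.
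\begin{itemize}
\item Exposed families with $h_c\le2$ have their heads in $K$. They cover at most $3s$ pairs.
\item Families with $3\le h_c\le s/\log p$ cover at most $Z$ pairs.
\item By~\eqref{EqnOverlap}, the intersections of any $r$ families with $K$ have total size at most $s+r^2\log^2p$. Since $s$ is a positive power of $p$, fewer than $\lceil2\log p\rceil$ families have $h_c>s/\log p$. Their intersections with $K$ have total size at most $(1+o(1))s$, and each has size at most $2s/3$. They cover at most $(1/3+o(1))s^2$ pairs.
\end{itemize}
Since $\frac12-\frac13-\frac1{100}>\frac17$, the claim follows.

Now condition on the revealed information. The unexposed families are independent, and each is conditioned only on $h_c\le2$. Their heads lie outside $K$, so each covers at most one pair of $K$. A given pair is covered by a given unexposed family with probability at most
\[
\frac{\Prob(K\cap\Pa(c)\text{ equals that pair})}{\Prob(h_c=0)}\le\frac{q^2}{(1-q)^2}.
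\]
So a given pair is missed by all unexposed families with probability at least
\[
\Big(1-\frac{q^2}{(1-q)^2}\Big)^{p-p_0}=(1+o(1))\delta\ge\delta/2 .
\]
When independent balls, not necessarily identically distributed, are thrown into bins, the occupancy numbers are negatively associated \citep{DR98}. In particular, the probability that several specified bins are all occupied is at most the product of the individual probabilities. Take the unexposed families as balls and the pairs as bins, with one extra bin for families that cover no pair. Then
\begin{equation}
\label{EqnSmall}
\Prob(\mathcal A\text{ occurs and }K\text{ is a clique})\le\exp(-s^2\delta/14).
\end{equation}
There are at most $p^s$ choices of $K$. By~\eqref{EqnScales}, the bounds~\eqref{EqnMedium} and~\eqref{EqnSmall} are both $o(p^{-s})$. So w.h.p.\ no scattered set is a clique.

Finally, let $K\subseteq(p_0,p]$ be any clique with $|K|\ge s$, and let the family $F$ maximize $|K\cap F|$. If $|K\cap F|<s/2$, every $s$-subset of $K$ is scattered, which is impossible. If both $|K\cap F|$ and $|K\setminus F|$ are at least $s/2$, choose $s/2$ nodes from each. By~\eqref{EqnOverlap}, every family contains at most $s/2+\log^2p\le2s/3$ of the chosen nodes, which is again impossible. Hence $|K\setminus F|<s/2$. \qed

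\subsection{Proof of Lemma~\ref{LemExpand}}

Fix $c>p_3$ and a set $X$ of size $k$, where $1\le k\le1/\delta$. Condition on the sets $R_x$ for $x\in X$. We may assume that they avoid $c$ and obey~\eqref{EqnOverlap}. Their union has size at most $2d/\delta=o(p)$. So at least $\eta p/2$ nodes $w\in(p_2,p_3]$ lie outside this union.

For such a node $w$, let $A_x$ be the event that $w$ is not adjacent to $x$. By~\eqref{EqnMiss}, we have $\Prob(A_x)\ge\delta/2$. For distinct $x,y\in X$,
\[
\Prob(A_x\cap A_y)\le(1-q)^{-|R_x\cap R_y|}\,\Prob(A_x)\Prob(A_y)\le2\,\Prob(A_x)\Prob(A_y).
\]
Put $\mu=\sum_x\Prob(A_x)\ge k\delta/2$. The second moment inequality gives
\[
\Prob\Big(\bigcup_{x\in X}A_x\Big)\ge\frac{\mu^2}{\mu+2\mu^2}\ge\frac{k\delta}4 .
\]
This event is independent of $\{w\in F_c\}$, because no $R_x$ contains $c$. Different nodes $w$ are also independent. So the number of nodes in $F_c\cap(p_2,p_3]$ with a non-neighbor in $X$ dominates a binomial variable with mean at least $\eta dk\delta/8$. It is at least $\eta dk\delta/16$, except with probability at most
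\[
\exp(-\eta dk\delta/64)\le p^{-3k}.
\]
A union bound over $c$, $k$, and $X$ makes this hold simultaneously w.h.p.

Since $d\delta\to\infty$, the count exceeds $k$. If $1/\delta<|X|\le s$, apply the bound to a subset of $X$ of size $\lfloor1/\delta\rfloor$. This gives at least $\eta d/32>s$ nodes. \qed

\end{document}
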